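# Batch and match converges exponentially at every batch size

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch and match (BaM) and its one-sample limit, Gaussian score matching (GSM), fit a Gaussian to a target density by matching scores at sampled points. BaM was known to converge only for Gaussian targets in the limit of infinite batches, and the finite-batch case was left open. We settle that case. For every Gaussian target in $d$ dimensions, batch size $B$, parameter $\lambda$ and initialization, the KL divergence never increases. It falls from $K_0$ to $\varepsilon$ in

$$O\big((1+d/B+1/\lambda)(K_0+\ln(1/\varepsilon))\big)$$

iterations. We prove matching lower bounds when $B\ll d$ or $\lambda\ll1$, and we extend the upper bound to nearly Gaussian targets. The proof carries the self-regulating variance argument of Tang (2019) from online PCA to variational inference.

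## 1 Introduction

In black-box variational inference we can evaluate the score $\nabla\log p$ of a density $p$ on $\mathbb R^d$, and we want a Gaussian $q=\mathcal N(\mu,\Sigma)$ for which $\mathrm{KL}(q\|p)$ is small. Algorithms for this task draw a batch of $B$ points from the current estimate $q_t$, evaluate the score there, and update the estimate. They differ in how they use the scores.

**Stochastic gradient methods.** The standard approach runs stochastic gradient descent on the KL divergence. With a suitable gradient estimator it converges exponentially on Gaussian targets (Domke et al., 2023; Kim et al., 2024). Both the admissible step size and the rate depend on the conditioning of the target.

**Gaussian score matching.** Modi et al. (2023) move instead to the nearest Gaussian whose score agrees with the target's at the sampled point. The update is affine invariant, has a closed form, and needs no step size. They support it by experiments, without a convergence theorem.

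**Batch and match.** Cai et al. (2024) replace the constraint by a penalty of weight $\lambda$, averaged over the batch. They prove exponential convergence for Gaussian targets in the limit $B\to\infty$, where the iteration becomes deterministic. They leave open the analysis for finite batches and for other targets.

**The finite-batch problem.** The infinite-batch proof replaces sample covariances by their expectations. When $B\le d$ these sample covariances are singular, so they cannot be treated as small perturbations of their expectations. The update also solves a quadratic matrix equation in the samples, so it is not an unbiased estimate of the deterministic update.

### 1.1 Our result: the sampling noise vanishes with the error

Tang (2019) showed that online PCA on low-rank data needs no large batches to converge exponentially. The reason is that Krasulina's update is an outer product of a coefficient and a residual. Its second moment is therefore bounded by a multiple of the current loss.

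We find the same structure in BaM. Each iteration turns out to minimize the true KL divergence, plus a ridge penalty, over a family of Gaussians determined by the batch. That family contains a step of Krasulina's form, built from score residuals. BaM does at least as well as this step, and the step can be analyzed as Tang does.

The outcome is a global guarantee for all $B$ and $\lambda$ (Theorem 1). Theorem 2 shows that both of its terms are needed. In particular, a small batch can need a number of iterations quadratic in the initial error of the mean. Theorem 3 treats targets that are not Gaussian.

## 2 Preliminaries

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\langle X,X'\rangle=\operatorname{tr}(X^\top X')$, and $\|x\|_M^2=x^\top Mx$. The all-ones vector in $\mathbb R^B$ is $\mathbf 1$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

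Within one iteration, $q=\mathcal N(\mu,\Sigma)$ is the current estimate, $q_+=\mathcal N(\mu_+,\Sigma_+)$ is the next one, and expectations are conditional on $q$. The samples are $z_1,\dots,z_B\sim q$. The $d\times B$ matrices $Y$, $G$ and $S_r$ have columns $z_i-\mu$, $\nabla\log p(z_i)$ and $\nabla\log r(z_i)$, where $r$ is any Gaussian. We set

$$\nu=\frac B\lambda,\qquad Q=\nu I_B+\mathbf 1\mathbf 1^\top,\qquad \tau=1+\frac{d+2}{B}+\frac1\lambda,\qquad N=B\tau .$$

**Assumptions.** We fix a nondegenerate Gaussian $p_*=\mathcal N(\mu_*,\Sigma_*)$. In Theorems 1 and 2 the target is $p=p_*$. In general we measure the difference by

$$e(z)=\Sigma_*^{1/2}\big(\nabla\log p(z)-\nabla\log p_*(z)\big),$$

and we let $F$ have columns $e(z_i)$.

The algorithms below commute with invertible affine maps. In all proofs we therefore take $p_*=\mathcal N(0,I)$.

### 2.1 GSM and BaM

BaM chooses $q_+$ to minimize

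$$\mathrm{KL}(q\|r)+\frac{\lambda}{2B}\sum_{i=1}^B\|\nabla\log r(z_i)-\nabla\log p(z_i)\|^2_{\operatorname{Cov}(r)}$$

over Gaussians $r$. Cai et al. (2024) show that the minimizer is given by Algorithm 1, and that equation (1) has a unique positive definite solution.

GSM is the case $B=1$, $\lambda=\infty$, in which $\nu=0$ and $Q=1$. Throughout, either $B\ge1$ and $0<\lambda<\infty$, or $(B,\lambda)=(1,\infty)$.

> **Algorithm 1: Batch and match**
>
> **Input:** $\mu_0$, $\Sigma_0\succ0$, batch size $B$, parameter $\lambda$.
>
> Repeat:
>
> 1. Draw $z_1,\dots,z_B$ independently from $\mathcal N(\mu,\Sigma)$, and form $Y$ and $G$.
> 2. Let $\Sigma_+\succ0$ solve
> $$\Sigma_++\Sigma_+GQ^{-1}G^\top\Sigma_+=\Sigma+YQ^{-1}Y^\top. \tag{1}$$
> 3. Let $\mu_+=\mu+(Y+\Sigma_+G)Q^{-1}\mathbf 1$.

### 2.2 Variance of a Krasulina-type step

Write $Y=\Sigma^{1/2}\Xi$, so that $\Xi$ has independent standard Gaussian columns $\xi_i$. Define

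$$A=I-\Sigma,\qquad b=-\Sigma^{1/2}\mu,\qquad R=\Sigma^{1/2}(S_{p_*}-S_q)=A\Xi+b\mathbf 1^\top,\qquad D=\|A\|_F^2+\|b\|^2 .$$

The columns $r_i$ of $R$ are the score residuals, and $\mathbb E\|R\|_F^2=BD$. The analogue of Krasulina's update moves the mean along $\sum_i r_i$ and the covariance along $\sum_i(r_i\xi_i^\top+\xi_ir_i^\top)$. We measure its size by

$$\Omega=\|R\Xi^\top\|_F^2+\operatorname{tr}(RQR^\top).$$

Gaussian moments give

$$\mathbb E\|R\Xi^\top\|_F^2=B\big((d+2)\|A\|_F^2+d\|b\|^2\big)+B(B-1)\|A\|_F^2,$$

$$\mathbb E\operatorname{tr}(RQR^\top)=\nu BD+B\|A\|_F^2+B^2\|b\|^2 .$$

Adding the two yields

$$\mathbb E\,\Omega\le N\cdot BD. \tag{2}$$

A step of length $\eta$ gains about $\eta BD$ and loses about $\eta^2NBD$ to noise. Both quantities are proportional to $D$. A step of order $1/N$ therefore removes a fraction of order $1/\tau$ of the error, however small that error is.

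## 3 Main results

**Loss measure.** We track $K_t=\mathrm{KL}(q_t\|p_*)$. Within one iteration we write $K$ and $K_+$.

**Theorem 1 (Exponential convergence at every batch size).** *Let $p=p_*$, and run Algorithm 1 from any initialization. Then $K_{t+1}\le K_t$ on every sample path, and*

$$\mathbb E K_t\le\big(e^{K_0}-1\big)\exp\Big(-\frac{t}{256\,\tau}\Big).$$

*Consequently, with probability at least $1-\delta$, we have $K_t\le\varepsilon$ for all*

$$t\ge 256\,\tau\Big(K_0+\ln\frac1{\varepsilon\delta}\Big).$$

*For a deterministic schedule $(B_s,\lambda_s)$, the bound on $\mathbb EK_t$ holds with $t/\tau$ replaced by $\sum_{s<t}1/\tau_s$.*

We note three consequences.

(a) If $B\le d$ and $\lambda\ge B/d$, the algorithm uses $O(d(K_0+\ln\frac1{\varepsilon\delta}))$ score evaluations. The target enters this bound only through $K_0$.

(b) Every schedule with $\sum_s\lambda_s=\infty$ converges almost surely.

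(c) The batched GSM of Modi et al. (2023) averages the pairs $(\mu_+,\Sigma_+)$ from several one-sample updates. Both $K$ and $e^K$ are convex in $(\mu,\Sigma)$. Our one-step bounds therefore survive the averaging, and Theorem 1 holds for that algorithm with $\tau=d+3$.

**Theorem 2 (Both terms are necessary).** *There are absolute constants $c,C>0$ such that the following holds whenever $p=p_*$ and $\tau\ge C$.*

1. *From every initialization with $K_0\le1$,*
$$\mathbb EK_t\ge K_0\exp(-Ct/\tau).$$
2. *From every initialization with $\Sigma_0=\Sigma_*$ and $1\le K_0\le\tau^c$,*
$$\mathbb EK_t\ge K_0/2-Ct/\tau .$$

Suppose $\tau\ge C$, $1\le\bar K\le\tau^c$ and $\varepsilon\le1/4$. Over initializations with $K_0\le\bar K$, the worst-case number of iterations needed to reach $\mathbb EK_t\le\varepsilon$ is then

$$\Theta\big(\tau(\bar K+\ln(1/\varepsilon))\big).$$

In part 2 the covariance starts out exactly right, and the mean is $\sqrt{2K_0}$ standard deviations away. The time needed is quadratic in that distance. When $B\ll d$, no choice of $\lambda$ avoids this.

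**Theorem 3 (Targets that are not Gaussian).** *Let $\log p$ be differentiable and let $\lambda<\infty$.*

1. *Suppose $\|e(z)\|^2\le\zeta$ for all $z$, and $\lambda\tau\zeta\le1/512$. From any initialization,*
$$\mathbb EK_t\le(e^{K_0}-1)\exp\Big(-\frac t{512\tau}\Big)+520\,\lambda\tau\zeta,\qquad \mathrm{KL}(q_t\|p)\le2K_t+\zeta .$$
2. *Let $\bar K\ge\max(1,K_0)$. Suppose only that $\mathbb E_q\|e\|^2\le\zeta$ for every Gaussian $q$ with $\mathrm{KL}(q\|p_*)\le\bar K$. Let $\mathcal G_t=\{K_s\le\bar K\text{ for all }s\le t\}$. Then*
$$\mathbb P(\mathcal G_t^c)\le\frac{K_0+t\lambda\zeta}{\bar K},\qquad \mathbb E[K_t\mathbb 1_{\mathcal G_t}]\le K_0\exp\Big(-\frac{t}{256\bar K\tau}\Big)+256\bar K\lambda\tau\zeta .$$

The choice $\lambda=B/(d+B+2)$ gives $\lambda\tau=2$. It keeps $\tau$ within a factor of two of its infimum over $\lambda$, and it makes the error floor in part 1 $O(\zeta)$ in every dimension. Neither part requires log-concavity.

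**Comparison between Theorem 1 and Cai et al. (2024).**

1. Their theorem requires $B\to\infty$. Ours holds for every $B$ and covers GSM.
2. Their stated contraction factor depends on the initialization, through the mean error and the smallest eigenvalue of $\Sigma_*^{-1}\Sigma_0$. Ours depends only on $\tau$, and the initialization contributes an additive delay.
3. Their bound is deterministic and controls the parameters. Ours controls the KL divergence in expectation and with high probability.
4. For a very overdispersed start, their bound is smaller than the $B\to\infty$ limit of ours.

### 3.1 Related Works

The use of a loss-proportional second moment, together with an exponential of the loss as potential, follows Tang (2019). In variational inference, gradient estimators whose variance vanishes at the solution go back to Roeder et al. (2017), with rates by Domke et al. (2023) and Kim et al. (2024).

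Finite-batch guarantees are also known for Bures–Wasserstein methods (Lambert et al., 2022; Diao et al., 2023) and for natural gradient methods (Wu and Gardner, 2024; Guilmeau et al., 2026). A recent preprint (arXiv:2612.16109) gives affine-invariant fixed-batch rates for Fisher–Rao discretizations, with no error floor on Gaussian targets. These results concern other algorithms. We know of no earlier finite-batch convergence rate for GSM or BaM.

Proposition 1 is an instance of the three-point identity for Bregman divergences (Csiszár, 1975; Chen and Teboulle, 1993). Its reading as a hidden minimization parallels the two equivalent forms of sketch-and-project (Gower and Richtárik, 2015). Fast convergence of stochastic proximal methods when all losses share a minimizer was studied by Asi and Duchi (2019).

**Open questions.**

1. Theorem 1 is sharp in the worst case for a given $K_0$, but not necessarily for each initialization. If $\mu_0=\mu_*$ and every eigenvalue of $\Sigma_*^{-1}\Sigma_0$ is wrong by a constant factor, it gives a delay of $O(\tau d)$. We expect $O(\tau\ln d)$.
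2. Part 2 of Theorem 2 does not cover $K_0>\tau^c$.
3. Theorem 3 says nothing about targets far from every Gaussian.

## 4 Sketch of analysis

The argument has three steps. Complete proofs are in the appendices.

**Section 4.1** removes the matrix equation (1) by identifying what its solution optimizes.

**Section 4.2** inserts the step of Section 2.2 and bounds the progress of one iteration from below. This gives Theorems 1 and 3.

**Section 4.3** bounds the progress from above. This gives Theorem 2.

### 4.1 A hidden minimization

For $W\in\mathbb R^{d\times B}$ let

$$q_W=\mathcal N\big(\mu+W\mathbf 1,\ \Sigma+WY^\top+YW^\top-WQW^\top\big).$$

Call $W$ *feasible* if this covariance is positive definite. For feasible $W$ define

$$J(W)=\langle W,G-S_q\rangle-\frac\nu2\operatorname{tr}(W^\top\Sigma^{-1}W)-\mathrm{KL}(q_W\|q).$$

**Proposition 1 (What one iteration optimizes).** *Let*

$$V=(Y+\Sigma_+G)Q^{-1},\qquad \mathcal E=\mathrm{KL}(q\|q_+)+\frac\nu2\operatorname{tr}(V^\top\Sigma_+^{-1}V).$$

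1. *We have $q_+=q_V$ and $\max_WJ(W)=J(V)=\mathcal E\ge0$.*
2. *We have $K-K_+=\mathcal E+\frac\nu2\|V\|_F^2-\langle V,F\rangle$.*
3. *If a Gaussian $r$ satisfies $S_r=G$, then $\mathcal E\le\mathrm{KL}(q\|r)$.*
4. *If $p=p_*$, then $V$ minimizes $\mathrm{KL}(q_W\|p_*)+\frac\nu2\|W\|_F^2$ over feasible $W$.*

Part 4 is possible because, on the family $\{q_W\}$, this objective depends on the target only through the observed scores, up to an additive constant.

### 4.2 Iteration-wise convergence result

**Proposition 2 (Progress in one iteration).** *Assume $\lambda<\infty$ or $p=p_*$. There is a random variable $\Gamma\ge0$ such that*

$$K_+\le K-\Gamma+\frac{\|F\|_F^2}{\nu},\qquad \mathbb Ee^{-\Gamma}\le1-\frac{\min(K,1)}{256\,\tau}.$$

*The term containing $F$ is read as zero when $p=p_*$.*

*Proof sketch.* Evaluate $J$ at $W=\eta\Sigma^{1/2}R$. The linear term is $\eta\|R\|_F^2$, and the cost is at most $3\eta^2\Omega$ as long as that quantity is small. By (2) the cost is a small fraction of the gain. Far from the target we shorten the step by a factor $\sqrt D$ to keep $W$ feasible. Only the analysis uses this step, so the algorithm need not know $D$.

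### 4.3 Bounding the speed

**Proposition 3 (Limits on one iteration).** *There are absolute constants $c,C$ such that the following holds when $p=p_*$ and $\tau\ge C$.*

1. *If $K\le1$, then $\mathbb E[K-K_+]\le CK/\tau$.*
2. *Let $f(q)=\mu^\top(I+\Sigma)^{-1}\mu$. If $K\le\tau^c$, then $\mathbb Ef(q_+)\ge f(q)-C/\tau$.*

*Proof sketch.* For part 1 we construct a Gaussian close to $q$ that fits the batch, and apply Proposition 1.

For part 2, let $\beta=\mu^\top\Sigma(I+\Sigma)^{-1}\mu$. To first order, an iteration lowers $f$ by $O((1+\beta)/\tau)$. But moving the mean also narrows $q$ in the direction of travel, which raises $f$ by order $\beta^2/\tau$. The net decrease is $O(1/\tau)$ for every $\beta$.

## Appendix A: Proof of Proposition 1

By the definition of $V$, we have $\mu_+=\mu+V\mathbf 1$ and $\Sigma_+G=VQ-Y$. Substituting the second identity in (1) gives

$$\Sigma_+=\Sigma+YQ^{-1}Y^\top-(VQ-Y)Q^{-1}(VQ-Y)^\top=\Sigma+VY^\top+YV^\top-VQV^\top .$$

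Hence $q_+=q_V$. Since $S_{q_+}=-\Sigma_+^{-1}(Y-V\mathbf 1\mathbf 1^\top)$, we also have

$$G-S_{q_+}=\nu\,\Sigma_+^{-1}V. \tag{3}$$

Passing from $q$ to $q_W$ changes the first moment about $\mu$ by $W\mathbf 1$. It changes the second moment about $\mu$ by $WY^\top+YW^\top-\nu WW^\top$. For a Gaussian $r$ with precision matrix $\Lambda_r$, the function $\log r$ is quadratic, so

$$\mathbb E_{q_W}\log r-\mathbb E_q\log r=\langle W,S_r\rangle+\frac\nu2\operatorname{tr}(W^\top\Lambda_rW).$$

Apply this formula to both $q$ and $r$ on the right side of

$$\mathrm{KL}(q_W\|r)-\mathrm{KL}(q_W\|q)-\mathrm{KL}(q\|r)=\mathbb E_{q_W}\log\frac qr-\mathbb E_q\log\frac qr .$$

After rearranging, we obtain for every Gaussian $r$ and feasible $W$

$$J(W)=\mathrm{KL}(q\|r)-\mathrm{KL}(q_W\|r)+\langle W,G-S_r\rangle-\frac\nu2\operatorname{tr}(W^\top\Lambda_rW). \tag{4}$$

Take $r=q_+$ and use (3). Then

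$$J(W)=\mathcal E-\mathrm{KL}(q_W\|q_+)-\frac\nu2\|\Sigma_+^{-1/2}(W-V)\|_F^2,$$

which proves part 1.

Take $r=p_*$, for which $\Lambda_r=I$ and $G-S_r=F$. Setting $W=V$ gives part 2. When $F=0$, the maximality of $V$ gives part 4.

Finally, if $S_r=G$, then (4) at $W=V$ gives part 3. ∎

## Appendix B: Proofs for Proposition 2

**Lemma 1 (Comparing the two losses).**

1. *We have $\|\mu\|^2\le2K$, $\|\Sigma\|\le4K+2$ and $D\le4(4K+2)K$.*
2. *If $\|A\|\le\frac12$, then $K\le\frac12\|\mu\|^2+\frac12\|A\|_F^2\le D$.*

*Proof.* Let $h_j$ be the eigenvalues of $\Sigma$. Then

$$2K=\|\mu\|^2+\sum_j(h_j-1-\ln h_j).$$

Part 1 follows from $\|b\|^2\le\|\Sigma\|\|\mu\|^2$ and the inequalities

$$h-1-\ln h\ge \frac h2-1,\qquad h-1-\ln h\ge\frac{(h-1)^2}{2\max(h,1)} .$$

For part 2, use $h-1-\ln h\le(h-1)^2$ on $[\frac12,\frac32]$, together with $\|\mu\|^2\le2\|b\|^2$. ∎

By affine invariance, Lemma 1 applies to any pair of Gaussians once the second has been standardized.

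*Proof of Proposition 2.* Proposition 1(2) and Young's inequality give

$$K_+\le K-\mathcal E+\frac{\|F\|_F^2}{2\nu}. \tag{5}$$

If $D=0$, then $K=0$ and we may take $\Gamma=0$. Otherwise set

$$\theta=\min(1,D^{-1/2}),\qquad \eta=\frac{\theta}{32N},\qquad W=\eta\Sigma^{1/2}R,\qquad X=\eta^2\Omega .$$

*Step 1: the cost of the comparison step.* In coordinates that standardize $q$, the Gaussian $q_W$ has mean $\eta R\mathbf 1$ and covariance $I+M$, where

$$M=\eta(R\Xi^\top+\Xi R^\top)-\eta^2RQR^\top .$$

On the event $\mathcal H=\{X\le1/25\}$,

$$\|M\|_F\le2\sqrt X+X\le2.2\sqrt X<\tfrac12 .$$

So $W$ is feasible on $\mathcal H$, and Lemma 1(2) gives

$$\frac\nu2\operatorname{tr}(W^\top\Sigma^{-1}W)+\mathrm{KL}(q_W\|q)\le\frac{\eta^2}2\operatorname{tr}(RQR^\top)+\frac12\|M\|_F^2\le3X .$$

*Step 2: the gain.* We have $\langle W,G-S_q\rangle=\eta\|R\|_F^2+\langle W,F\rangle$. Since $\|\Sigma\|\le1+\sqrt D\le2/\theta$ and $\nu\le N$,

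$$|\langle W,F\rangle|\le\frac\nu2\|W\|_F^2+\frac{\|F\|_F^2}{2\nu}\le\frac{\eta}{32}\|R\|_F^2+\frac{\|F\|_F^2}{2\nu}.$$

Define

$$\Gamma=\mathbb 1_{\mathcal H}\max\Big(0,\ \tfrac{31}{32}\eta\|R\|_F^2-3X\Big).$$

We have $\mathcal E\ge0$ always, and $\mathcal E\ge J(W)$ on $\mathcal H$. Therefore $\mathcal E\ge\Gamma-\|F\|_F^2/(2\nu)$. Together with (5), this proves the first claim.

*Step 3: moments of $\Gamma$.* Let $\gamma=\eta BD=\theta D/(32\tau)$. By (2),

$$\mathbb EX\le\frac{\gamma}{32}\qquad\text{and}\qquad \mathbb EX\le\frac{\theta^2D}{1024\,\tau}\le\frac1{1024}.$$

Markov's inequality gives $\mathbb P(\mathcal H^c)\le25/1024$. The entries of $R$ are Gaussian, so $\mathbb E\|R\|_F^4\le3(BD)^2$. By Cauchy–Schwarz,

$$\mathbb E\big[\eta\|R\|_F^2\,\mathbb 1_{\mathcal H^c}\big]\le\tfrac{5\sqrt3}{32}\gamma .$$

It follows that

$$\mathbb E\Gamma\ge\Big(\tfrac{31}{32}\big(1-\tfrac{5\sqrt3}{32}\big)-\tfrac3{32}\Big)\gamma\ge0.6\,\gamma,\qquad \mathbb E\Gamma^2\le3\gamma^2 .$$

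*Step 4: the exponential moment.* If $D\le\frac14$, then $\theta D=D\ge K$ by Lemma 1(2). Otherwise $\theta D\ge\frac14$. In both cases

$$\gamma\ge\gamma_0:=\frac{\min(K,1)}{128\,\tau}.$$

Let $s=\gamma_0/\gamma\le1$. Using $e^{-x}\le1-x+x^2/2$ for $x\ge0$,

$$\mathbb Ee^{-\Gamma}\le\mathbb Ee^{-s\Gamma}\le1-0.6\gamma_0+1.5\gamma_0^2\le1-\gamma_0/2 .\qquad∎$$

## Appendix C: Proofs for Proposition 3

Throughout this appendix $p=p_*$ and $\tau\ge12$. Since $N=d+\nu+B+2$ and $B+2\le3B\le N/3$, at least one of the following holds.

- **Case I:** $\nu\ge N/3$.
- **Case II:** $d\ge N/3$, and hence $d\ge4B$.

**Lemma 2 (Fitting the batch is cheap).** *If $\nu>0$, then $\mathcal E\le\|R\|_F^2/(2\nu)$.*

*If $B\le d$, let $P$ be the orthogonal projector onto the column space of $\Xi$, and set*

$$u=\Xi(\Xi^\top\Xi)^{-1}\mathbf 1,\qquad \Theta=\|AP\|_F^2+\|Pb\|^2+\|b\|^2\|u\|^2 .$$

*Then $\Theta\le1/16$ implies $\mathcal E\le3\Theta$.*

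*Proof.* The first claim follows from

$$\mathcal E=J(V)\le\langle\Sigma^{-1/2}V,R\rangle-\frac\nu2\|\Sigma^{-1/2}V\|_F^2 .$$

For the second, use coordinates that standardize $q$. There the target's score is $\xi\mapsto-(I-A)\xi+b$. With $P^\perp=I-P$, define

$$A'=A-P^\perp AP^\perp+P^\perp bu^\top+ub^\top P^\perp,\qquad b'=Pb .$$

Since $P^\perp\xi_i=0$ and $u^\top\xi_i=1$, we have $A'\xi_i+b'=A\xi_i+b$ for every $i$. Moreover,

$$\|A'\|_F\le\sqrt2\,\|AP\|_F+\sqrt2\,\|b\|\|u\|\le2\sqrt\Theta\le\tfrac12 .$$

Thus $\xi\mapsto-(I-A')\xi+b'$ is the score of a Gaussian $r$ with $S_r=G$. Its divergence from $q$ is

$$\mathrm{KL}(q\|r)=\tfrac12\big[-\operatorname{tr}A'-\ln\det(I-A')+b'^\top(I-A')^{-1}b'\big]\le\tfrac12\|A'\|_F^2+\|b'\|^2\le3\Theta .$$

Now apply Proposition 1(3). ∎

*Proof of Proposition 3(1).* By Proposition 1(2), $K_+\le K\le1$ and $\mathcal E\le1$. Lemma 1 then gives $\|\Sigma_+\|\le6$ and $D\le24K$. Therefore

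$$K-K_+=\mathcal E+\frac\nu2\|V\|_F^2\le(1+\|\Sigma_+\|)\,\mathcal E\le7\mathcal E .$$

In Case I, Lemma 2 gives $\mathbb E\mathcal E\le BD/(2\nu)\le1.5D/\tau$.

In Case II, Lemma 2 and $\mathcal E\le1$ give $\mathcal E\le16\Theta$ almost surely. We have $\mathbb EP=(B/d)I$ and $\mathbb E(\Xi^\top\Xi)^{-1}=I/(d-B-1)$. Hence $\mathbb E\Theta\le3BD/d\le9D/\tau$.

In both cases $\mathbb E[K-K_+]\le CK/\tau$. ∎

*Proof of Proposition 3(2).* Write $O^*(x)$ for a quantity of norm at most $C((K+2)\ln\tau)^Cx$. We take the exponent $c$ small and the lower bound on $\tau$ large. Then each of the finitely many $O^*(\tau^{-1/2})$ terms below is smaller than any constant we need.

Set

$$m=\mu_+-\mu=V\mathbf 1,\qquad \Delta=\Sigma_+-\Sigma,\qquad \bar y=Y\mathbf 1/B,$$

$$a=(I+\Sigma)^{-1}\mu,\qquad \beta=a^\top\Sigma\mu,\qquad \alpha=V^\top a,\qquad w=\mathbf 1-Y^\top a .$$

By Lemma 1 and $K_+\le K$, the quantities $\|\mu\|$, $\|a\|$, $\|b\|$, $\|\Sigma\|$, $\|\Sigma_+\|$ and $\|A\|_F$ are all $O^*(1)$.

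*Step 1: a good event.* For a fixed symmetric matrix $M$, the Hanson–Wright inequality and a net of the unit sphere in $\mathbb R^B$ give

$$\|\Xi^\top M\Xi-\operatorname{tr}(M)I\|\le C\big(\|M\|_F\sqrt{B+x}+\|M\|(B+x)\big)$$

with probability at least $1-2e^{-x}$.

For $j=0,1,2$ we have $|\operatorname{tr}\Sigma^j-d|\le\sqrt d\,\|\Sigma^j-I\|_F=O^*(\sqrt d)$. Also $d\le B\tau$. Combining these facts with Gaussian tail bounds, we get an event $\mathcal H$ of probability at least $1-\tau^{-4}$ on which

$$\Xi^\top\Sigma^j\Xi=dI+O^*(B\sqrt\tau)\quad(j=0,1,2), \tag{6}$$

$$\|A\Xi\|_F^2+\|\Xi^\top b\|^2+\|w\|^2=O^*(B).$$

Steps 2 to 5 take place on $\mathcal H$.

*Step 2: the update is small.* In Case I, $\|R\|_F^2/\nu=O^*(1/\tau)$. In Case II, (6) gives $\Xi^\top\Xi\succeq\frac d2I$, so $\Theta=O^*(1/\tau)$. In both cases Lemma 2 gives $\mathcal E=O^*(1/\tau)$.

Now use the definition of $\mathcal E$, and apply Lemma 1(1) to the pair $(q,q_+)$. This yields

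$$m=O^*(\tau^{-1/2}),\qquad \Delta=O^*(\tau^{-1/2}),\qquad VQV^\top=\nu VV^\top+mm^\top=O^*(\tau^{-1}). \tag{7}$$

By (6) and (7),

$$Y^\top(I+\Sigma_+)Y=2dI+O^*(B\sqrt\tau)\preceq3NI. \tag{8}$$

In particular $\|\bar y\|^2\le3\tau$.

*Step 3: an exact expansion.* Let

$$n=m-\Delta a=Vw-Y\alpha+VQV^\top a .$$

Then $\mu_+=(I+\Sigma_+)a+n$. Expanding $f(q_+)$ gives

$$f(q_+)-f(q)=2\alpha^\top w+L,\qquad L:=\alpha^\top Q\alpha+\|n\|^2_{(I+\Sigma_+)^{-1}}. \tag{9}$$

By (8) and Cauchy–Schwarz,

$$|(Yx)^\top n|\le\sqrt{3NL}\,\|x\|\qquad\text{for all }x\in\mathbb R^B. \tag{10}$$

Let $\rho=\mathbf 1^\top Q^{-1}\mathbf 1=B/(B+\nu)$, and note that $\rho\ge1/\tau$. Line 3 of Algorithm 1 reads

$$m=\rho\big(A\bar y-\Sigma\mu-\Delta(\bar y+\mu)\big). \tag{11}$$

*Step 4: two estimates.* We claim that

$$|\alpha^\top w|\le C\|w\|\sqrt{L/N}+O^*(\tau^{-3/2}),\qquad \bar y^\top m=O^*(\tau^{-1/2}). \tag{12}$$

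In Case I, the first bound follows from $\|\alpha\|^2\le L/\nu$. For the second, multiply (11) by $\bar y^\top$. By (6),

$$\bar y^\top A\bar y=B^{-2}\,\mathbf 1^\top\Xi^\top(\Sigma-\Sigma^2)\Xi\mathbf 1=O^*(\sqrt\tau).$$

The other terms in the bracket contribute $O^*(\sqrt\tau)$ by (7) and $\|\bar y\|^2\le3\tau$. Since $\rho\le3/\tau$, the second bound follows.

In Case II, (6) gives $Y^\top Y=d(I+O^*(\tau^{-1/2}))$. For $x\in\{\mathbf 1,w\}$ let $u_x=Y(Y^\top Y)^{-1}x$. Then $Y^\top u_x=x$ and $u_x=O^*(\tau^{-1/2})$. Since $\Delta=VY^\top+YV^\top-VQV^\top$, (7) gives

$$u_x^\top Vx=\tfrac12u_x^\top(\Delta+VQV^\top)u_x=O^*(\tau^{-3/2}). \tag{13}$$

Taking $x=w$ in (13) and using the formula for $n$,

$$u_w^\top n=-w^\top\alpha+O^*(\tau^{-3/2}).$$

By (10), $|u_w^\top n|\le2\sqrt{3NL}\,\|w\|/d$. Since $d\ge N/3$, this proves the first bound in (12).

Next,

$$\bar y-\frac dBu_{\mathbf 1}=\frac1BY\big(I-d(Y^\top Y)^{-1}\big)\mathbf 1=O^*(1).$$

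Taking $x=\mathbf 1$ in (13) and using (7),

$$\bar y^\top m=\frac dBu_{\mathbf 1}^\top V\mathbf 1+O^*(\tau^{-1/2})=O^*(\tau^{-1/2}).$$

This proves the second bound.

*Step 5: a lower bound on $L$.* Let $\chi=\beta-a^\top A\bar y$. Multiply (11) by $a^\top/\rho$ and substitute $\Delta a=m-n$. This gives

$$\chi=-\frac{\alpha^\top\mathbf 1}{\rho}+\bar y^\top n-\bar y^\top m-a^\top\Delta\mu .$$

By Cauchy–Schwarz, $(\alpha^\top\mathbf 1)^2\le\rho\,\alpha^\top Q\alpha$, so the first term has size at most $\sqrt{\tau L}$. The second has size at most $\sqrt{3\tau L}$ by (10). The last two are $O^*(\tau^{-1/2})$ by (12) and (7). Hence

$$L\ge\frac{\chi^2}{18\tau}-O^*(\tau^{-2}).$$

Combine this with (9), (12) and Young's inequality. On $\mathcal H$,

$$f(q_+)-f(q)\ge\frac L2-\frac{C\|w\|^2}{N}-O^*(\tau^{-3/2})\ge\frac{\chi^2}{36\tau}-\frac{C\|w\|^2}{N}-O^*(\tau^{-3/2}).$$

*Step 6: expectations.* The variable $\chi$ is Gaussian with mean $\beta$ and variance $O^*(1)$. Therefore

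$$\mathbb E[\chi^2\mathbb 1_{\mathcal H}]\ge\beta^2-O^*(\tau^{-2}).$$

Also $\mathbb E\|w\|^2=B(1+a^\top\Sigma a)\le B(1+\beta)$. Off $\mathcal H$ we use $f(q_+)-f(q)\ge-f(q)\ge-2K$. Altogether,

$$\mathbb Ef(q_+)-f(q)\ge\frac1\tau\Big(\frac{\beta^2}{36}-C(1+\beta)\Big)-O^*(\tau^{-3/2}).$$

The quadratic in $\beta$ is bounded below by an absolute constant, which proves the claim. ∎

## Appendix D: Proofs of the theorems

Let $\kappa=1/(256\tau)$ and $\phi(x)=e^x-1$. For $x\ge0$ we have $x\le\phi(x)\le e^x\min(x,1)$. Proposition 2 therefore gives

$$\mathbb Ee^{K-\Gamma}\le e^K-\kappa e^K\min(K,1)\le1+(1-\kappa)\phi(K). \tag{14}$$

*Proof of Theorem 1.* Here $F=0$, so $K_+\le K-\Gamma\le K$. By (14),

$$\mathbb E\phi(K_+)\le(1-\kappa)\phi(K).$$

Iterate this inequality, allowing $\kappa$ to vary with the iteration if there is a schedule. Since $K_t\le\phi(K_t)$, this gives the bound on $\mathbb EK_t$. The high-probability statement follows from Markov's inequality and the monotonicity of $K_t$. ∎

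*Proof of Theorem 2.* By monotonicity, the hypothesis on $K_0$ holds for every $K_t$.

For part 1, Proposition 3(1) gives $\mathbb EK_t\ge(1-C/\tau)^tK_0$. This is at least $K_0e^{-2Ct/\tau}$ when $\tau\ge2C$.

For part 2, $\Sigma_0=I$ implies $f(q_0)=\|\mu_0\|^2/2=K_0$. At all times $f(q_t)\le\|\mu_t\|^2\le2K_t$. Proposition 3(2) then gives $2\,\mathbb EK_t\ge K_0-Ct/\tau$. ∎

*Proof of Theorem 3.* For part 1, we have $\|F\|_F^2/\nu\le\lambda\zeta\le\kappa/2$. Proposition 2 and (14) give

$$\mathbb E\phi(K_+)\le e^{\lambda\zeta}\big(1+(1-\kappa)\phi(K)\big)-1\le e^{-\kappa/2}\phi(K)+e^{\lambda\zeta}-1 .$$

Iterating, and using $\kappa\le1/256$,

$$\mathbb EK_t\le e^{-\kappa t/2}\phi(K_0)+\frac{e^{\lambda\zeta}-1}{1-e^{-\kappa/2}}\le e^{-\kappa t/2}\phi(K_0)+520\,\lambda\tau\zeta .$$

Next write $p\propto p_*e^{\psi}$, where $\psi$ is $\sqrt\zeta$-Lipschitz and $\mathbb E_{p_*}\psi=0$. Gaussian concentration gives $\ln\mathbb E_{p_*}e^{\pm\psi}\le\zeta/2$. The Donsker–Varadhan inequality gives $-\mathbb E_{q_t}\psi\le K_t+\zeta/2$. Hence

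$$\mathrm{KL}(q_t\|p)=K_t-\mathbb E_{q_t}\psi+\ln\mathbb E_{p_*}e^\psi\le2K_t+\zeta .$$

For part 2, note that $\mathbb E\Gamma\ge1-\mathbb Ee^{-\Gamma}$, and that $\min(K,1)\ge K/\bar K$ when $K\le\bar K$. On $\mathcal G_s$, Proposition 2 thus gives

$$\mathbb E[K_{s+1}\mid q_0,\dots,q_s]\le(1-\kappa/\bar K)K_s+\lambda\zeta .$$

Multiply by $\mathbb 1_{\mathcal G_s}$, use $\mathcal G_{s+1}\subset\mathcal G_s$, and iterate. This gives the bound on $\mathbb E[K_t\mathbb 1_{\mathcal G_t}]$.

Finally, stop the process when $K_s$ first exceeds $\bar K$. By the same inequality, the stopped process has expectation at most $K_0+t\lambda\zeta$ at time $t$. It exceeds $\bar K$ on $\mathcal G_t^c$, so Markov's inequality gives the bound on $\mathbb P(\mathcal G_t^c)$. ∎
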